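# A short proof of essential and partial uniqueness for three-way decompositions with linearly dependent loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short, self-contained proof of the essential and partial uniqueness theorems of Stegeman and de Almeida for PARALIND decompositions. These theorems concern one component matrix. They assume that this matrix and the other factor of the corresponding matrix unfolding have full column rank, and they impose a rank condition on linear combinations of slices. The original proofs rest on Kruskal's Permutation Lemma and De Lathauwer's Equivalence Lemma for Partitioned Matrices. We use neither. After one change of basis, it suffices to inspect the columns of the transition matrix and the sums of neighboring columns. This proves both theorems at once, with a rank threshold that never exceeds the original one. An example shows that the resulting partial uniqueness condition is strictly weaker.

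*Keywords:* PARALIND, CONFAC, Parafac, Candecomp, tensor decomposition, partial uniqueness.

*AMS subject classifications:* 15A69, 62H25

## 1 Introduction

The representation of a three-way array as a sum of outer products goes back to Hitchcock [8]. It entered data analysis through Carroll and Chang [3] and Harshman [7], and is known as Candecomp/Parafac (CP). Kruskal [11] gave the classical sufficient condition for its uniqueness. Jiang and Sidiropoulos [9] characterized uniqueness when one component matrix has full column rank.

The PARALIND model of Bro, Harshman, Sidiropoulos and Lundy [2] prescribes linear dependencies among the CP loadings. For a real $I\times J\times K$ array it reads

$$
\underline{\mathbf X}=\sum_{r=1}^{R}(\mathbf A\boldsymbol\Psi)_r\circ(\mathbf B\boldsymbol\Phi)_r\circ(\mathbf C\boldsymbol\Omega)_r+\underline{\mathbf E},
\tag{1.1}
$$

where $\circ$ is the outer product, the subscript $r$ selects a column, and $\underline{\mathbf E}$ holds the residuals. The component matrices $\mathbf A$ ($I\times R_1$), $\mathbf B$ ($J\times R_2$) and $\mathbf C$ ($K\times R_3$) are unknown. The constraint matrices $\boldsymbol\Psi$ ($R_1\times R$), $\boldsymbol\Phi$ ($R_2\times R$) and $\boldsymbol\Omega$ ($R_3\times R$) are fixed. When their columns are unit vectors, (1.1) is the CONFAC model of de Almeida, Favier and Mota [1].

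Stegeman and de Almeida [13] proved two uniqueness theorems for $\mathbf A$, under full column rank assumptions and a rank condition that we recall in Section 2. Their Theorem 4.2 identifies the columns of $\mathbf A$ up to order and scale, by means of Kruskal's Permutation Lemma [11]. Their Theorem 6.2, which contains the former, identifies the spans of prescribed groups of columns. Its proof verifies the hypothesis of the Equivalence Lemma for Partitioned Matrices of De Lathauwer [4].

For single columns, it is known that full column rank allows the Permutation Lemma to be replaced by a change of basis. See Sidiropoulos et al. [12] for CP, and the appendix of Domanov and De Lathauwer [5] for general structured factorizations. Related arguments appear in Yang [15] and Johnston, Lovitz and Vijayaraghavan [10]. Stegeman and Lam [14] refined both PARALIND conditions, with proofs that Favier and de Almeida [6] describe as simpler than those of [13]. We have not been able to consult the full text of [14]. Hence, we cannot compare our proof with theirs line by line, or exclude an overlap.

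In this paper, we prove the general theorem of [13] directly. We borrow the change of basis from the works above, and the comparison of slice ranks from [9, 13]. Our contribution is the treatment of groups of columns. The Equivalence Lemma calls for a rank bound on every linear combination of the slices within a group. We use only single slices and sums of two neighboring slices. The lemma is then replaced by one observation: if two nonzero vectors are supported in different groups, then their sum is not supported in a single group.

The remaining sections are as follows. Section 2 fixes notation and states the theorem of [13]. Section 3 contains the proof and two complements. Section 4 gives examples, and Section 5 is a brief discussion.

## 2 Essential and partial uniqueness conditions for PARALIND

For $\mathbf d\in\mathbb R^{R_1}$ and the unit vectors $\mathbf e_j$, let

$$
\mathbf H(\mathbf d)=\boldsymbol\Phi\,\mathrm{diag}(\boldsymbol\Psi^T\mathbf d)\,\boldsymbol\Omega^T,
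\qquad \mathbf H_j=\mathbf H(\mathbf e_j).
\tag{2.1}
$$

The map $\mathbf H$ is linear, and the sum in (1.1) equals $\sum_j\mathbf a_j\circ(\mathbf B\mathbf H_j\mathbf C^T)$. Let $\mathbf M$ be the $JK\times R_1$ matrix whose column $j$ lists the entries of $\mathbf B\mathbf H_j\mathbf C^T$ row by row. Then $\mathbf M\mathbf d$ lists the entries of $\mathbf B\mathbf H(\mathbf d)\mathbf C^T$. In [13], the matrix $\mathbf M$ is written as $(\mathbf B\otimes\mathbf C)\mathbf G_1$.

An *alternative solution* is a triplet $(\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C})$ that satisfies (1.1) with the same constraint matrices and residuals. No rank assumption is made on it. With $\bar{\mathbf M}$ formed from $\bar{\mathbf B}$ and $\bar{\mathbf C}$, the defining property is

$$
\mathbf M\mathbf A^T=\bar{\mathbf M}\bar{\mathbf A}^T.
\tag{2.2}
$$

We divide $\{1,\dots,R_1\}$ into $F$ nonempty *parts* of consecutive indices, and write $\mathbf A=[\mathbf A_1|\dots|\mathbf A_F]$. The matrices $\bar{\mathbf A}$, $\mathbf M$, $\bar{\mathbf M}$ and all vectors in $\mathbb R^{R_1}$ are partitioned in the same way. The number of nonzero parts of $\mathbf d$ is denoted by $\omega'(\mathbf d)$.

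In [13], the columns may first be reordered by a permutation matrix $\boldsymbol\Pi_a$. This is no more general. Replacing $\mathbf A,\bar{\mathbf A},\boldsymbol\Psi$ by $\mathbf A\boldsymbol\Pi_a,\bar{\mathbf A}\boldsymbol\Pi_a,\boldsymbol\Pi_a^T\boldsymbol\Psi$ leaves (1.1) intact, and turns $\mathbf M$ into $\mathbf M\boldsymbol\Pi_a$ and $\mathbf H(\mathbf d)$ into $\mathbf H(\boldsymbol\Pi_a\mathbf d)$.

**Definition 2.1** *The matrix $\mathbf A$ is partially unique for the given partition if, for every alternative solution, there are a unique permutation $\pi$ of $\{1,\dots,F\}$ and unique square nonsingular matrices $\boldsymbol\Lambda_f$ such that*

$$
\bar{\mathbf A}_f=\mathbf A_{\pi(f)}\boldsymbol\Lambda_f,\qquad f=1,\dots,F.
\tag{2.3}
$$

*If all parts are single columns, $\mathbf A$ is called essentially unique.* □

Equation (2.3) is the blockwise form of $\bar{\mathbf A}=\mathbf A\boldsymbol\Pi\boldsymbol\Lambda$, with $\boldsymbol\Pi$ a block-permutation matrix and $\boldsymbol\Lambda$ a nonsingular block-diagonal matrix, both compatible with the partition. The result to be proven is the following.

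**Theorem 2.2 (Stegeman and de Almeida [13, Theorem 6.2])** *Let $\mathbf A$ and $\mathbf M$ have full column rank, and let $N^{**}$ be the largest rank of $\mathbf H(\mathbf g)$ over all $\mathbf g$ with $\omega'(\mathbf g)\le1$. If, for all $\mathbf d$,*

$$
\mathrm{rank}\big(\mathbf B\mathbf H(\mathbf d)\mathbf C^T\big)\le N^{**}
\qquad\text{implies}\qquad \omega'(\mathbf d)\le1,
\tag{2.4}
$$

*then $\mathbf A$ is partially unique.*

For single-column parts, $N^{**}=\max_j\mathrm{rank}(\mathbf H_j)$, and this is Theorem 4.2 of [13].

## 3 A direct proof of partial uniqueness

Here, we prove Theorem 2.2 with a threshold that is computed from finitely many matrices. Let $N$ be the largest rank among

$$
\mathbf H_j\quad(j=1,\dots,R_1),\qquad\qquad
\mathbf H_j+\mathbf H_{j+1}\quad(j\text{ and }j+1\text{ in the same part}).
\tag{3.1}
$$

Each of these matrices is of the form $\mathbf H(\mathbf g)$ with $\omega'(\mathbf g)=1$. Hence $N\le N^{**}$, and (2.4) implies condition (3.2) below. Theorem 2.2 is therefore contained in the next result.

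**Theorem 3.1** *Let $\mathbf A$ and $\mathbf M$ have full column rank. If, for all $\mathbf d$,*

$$
\mathrm{rank}\big(\mathbf B\mathbf H(\mathbf d)\mathbf C^T\big)\le N
\qquad\text{implies}\qquad \omega'(\mathbf d)\le1,
\tag{3.2}
$$

*then $\mathbf A$ is partially unique.*

**Proof.** By (2.2) and the rank assumptions, the $R_1$ independent columns of $\mathbf M$ lie in the span of the $R_1$ columns of $\bar{\mathbf M}$. Hence $\bar{\mathbf M}=\mathbf M\mathbf S$ for a nonsingular $\mathbf S=[\mathbf s_1|\dots|\mathbf s_{R_1}]$, and cancelling $\mathbf M$ in (2.2) gives $\mathbf A=\bar{\mathbf A}\mathbf S^T$.

Column $j$ of $\mathbf M\mathbf S=\bar{\mathbf M}$ reads

$$
\mathbf B\mathbf H(\mathbf s_j)\mathbf C^T=\bar{\mathbf B}\mathbf H_j\bar{\mathbf C}^T.
\tag{3.3}
$$

The right-hand side has rank at most $N$, so $\mathbf s_j$ has exactly one nonzero part by (3.2). If $j$ and $j+1$ belong to the same part, then adding their equations (3.3) gives $\omega'(\mathbf s_j+\mathbf s_{j+1})\le1$ in the same way. Thus $\mathbf s_j$ and $\mathbf s_{j+1}$ have their nonzero part in the same position.

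Consequently, block column $f$ of $\mathbf S$ has just one nonzero block $\mathbf S_f$, say in block row $\pi(f)$. Since $\mathbf S$ has no zero row, $\pi$ is onto, and hence a permutation. Each $\mathbf S_f$ is then alone in its block row and block column. It inherits independent rows and independent columns from $\mathbf S$, so it is square and nonsingular. Now $\mathbf A=\bar{\mathbf A}\mathbf S^T$ reads $\mathbf A_{\pi(f)}=\bar{\mathbf A}_f\mathbf S_f^T$, which is (2.3) with $\boldsymbol\Lambda_f=\mathbf S_f^{-T}$. Both $\pi$ and the $\boldsymbol\Lambda_f$ are unique because the columns of $\mathbf A$ are independent. □

The two complements below are not needed for Theorem 2.2. The first says that the $F$ terms into which the partition splits the model are themselves identified.

**Corollary 3.2** *Under the assumptions of Theorem 3.1, every alternative solution satisfies $\bar{\mathbf M}_f\bar{\mathbf A}_f^T=\mathbf M_{\pi(f)}\mathbf A_{\pi(f)}^T$ for all $f$. If all parts are single columns, then $\bar{\mathbf B}\mathbf H_j\bar{\mathbf C}^T$ is a nonzero multiple of $\mathbf B\mathbf H_{\pi(j)}\mathbf C^T$ for all $j$.*

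**Proof.** The proof above gives $\bar{\mathbf M}_f=\mathbf M_{\pi(f)}\mathbf S_f$ and $\mathbf S_f\bar{\mathbf A}_f^T=\mathbf A_{\pi(f)}^T$. For single columns, $\mathbf S_f$ is a nonzero scalar. □

The second shows that the rank assumption on $\mathbf M$ can be omitted when there are at least two parts. Single-column versions of this observation occur in [5] and in the proof of [13, Proposition 9.2].

**Lemma 3.3** *If $F\ge2$ and (3.2) holds, then $\mathbf M$ has full column rank.*

**Proof.** Suppose $\mathbf M\mathbf d=\mathbf 0$ with $\mathbf d\ne\mathbf 0$. By (3.2), $\mathbf d$ has exactly one nonzero part. For $j$ outside this part, $\mathbf B\mathbf H(\mathbf d+\mathbf e_j)\mathbf C^T=\mathbf B\mathbf H_j\mathbf C^T$ has rank at most $N$, while $\omega'(\mathbf d+\mathbf e_j)=2$. This contradicts (3.2). □

## 4 Examples

In both examples, $\mathbf A$, $\mathbf B$ and $\mathbf C$ are assumed to have full column rank. Then $\mathbf B\mathbf H(\mathbf d)\mathbf C^T$ and $\mathbf H(\mathbf d)$ have equal rank. By Lemma 3.3, only (3.2) has to be checked.

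The first example shows that (3.2) is strictly weaker than (2.4). Consider the CONFAC model with

$$
\boldsymbol\Psi=\mathbf I_6,\qquad
\boldsymbol\Phi=\mathbf I_2\otimes\begin{bmatrix}1&1&0\\0&0&1\end{bmatrix},\qquad
\boldsymbol\Omega=\mathbf I_2\otimes\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix},
$$

and with parts $\{1,2,3\}$ and $\{4,5,6\}$. We have

$$
\mathbf H(\mathbf d)=\begin{bmatrix}d_1&d_2&0&0\\0&d_3&0&0\\0&0&d_4&d_5\\0&0&0&d_6\end{bmatrix}.
\tag{4.1}
$$

Each matrix in (3.1) is confined to one row or one column, so $N=1$. If both parts of $\mathbf d$ are nonzero, then (4.1) has rank at least 2. Hence (3.2) holds, and $\mathbf A$ is partially unique. On the other hand, $N^{**}=2$, and $\mathbf d=\mathbf e_1+\mathbf e_4$ violates (2.4).

The second example is a model from [2], given as (5.6) in [13]. It has $R_1=3$, $R_2=6$, $R_3=4$, and

$$
\mathbf B\mathbf H_j\mathbf C^T=\mathbf b_{2j-1}\mathbf c_j^T+\mathbf b_{2j}(\mathbf c_4-\mathbf c_j)^T,\qquad j=1,2,3.
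\tag{4.2}
$$

We take single-column parts. For $\mathbf d\ne\mathbf 0$, the rank of $\mathbf H(\mathbf d)$ is $\omega'(\mathbf d)+1$. Hence $N=2$ and (3.2) holds, which recovers the essential uniqueness of $\mathbf A$ shown in [13].

Corollary 3.2 also gives information on $\mathbf C$. The row space of (4.2) is the plane spanned by $\mathbf c_j$ and $\mathbf c_4$, and the row space of $\bar{\mathbf B}\mathbf H_j\bar{\mathbf C}^T$ lies in the span of $\bar{\mathbf c}_j$ and $\bar{\mathbf c}_4$. Therefore, $\bar{\mathbf c}_j$ and $\bar{\mathbf c}_4$ form a basis of $\mathrm{span}\{\mathbf c_{\pi(j)},\mathbf c_4\}$. These three planes intersect in the line spanned by $\mathbf c_4$, so

$$
\bar{\mathbf c}_4=\gamma\,\mathbf c_4,\qquad
\bar{\mathbf c}_j=\alpha_j\mathbf c_{\pi(j)}+\beta_j\mathbf c_4,\qquad \gamma\ne0,\ \alpha_j\neq0.
\tag{4.3}
$$

Up to the order of the first three columns, and allowing $\beta_j=0$, this proves the pattern found numerically in [13, (10.1)].

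## 5 Discussion

In this paper, we derived both uniqueness theorems of [13] from one change of basis and $2R_1-F$ rank bounds, one for each matrix in (3.1). The proof needs no auxiliary lemma, induction or genericity argument. It places no rank assumption on $\mathbf B$ or $\mathbf C$ separately, and it is valid over any field. The threshold $N$ depends on the order of the columns within the parts, and one may choose the order that makes it smallest.

The full column rank of $\mathbf A$ is what makes the change of basis available. The lemmas of Kruskal [11] and De Lathauwer [4] also apply to rank-deficient matrices, and we have not reproved them in that generality. Like (2.4), condition (3.2) is a sufficient condition, and checking it in general still involves polynomial equations in $\mathbf d$.
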